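\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\M{\mathcal M}
\newcommand\Ms{\mathcal M^{\sharp}}
\newcommand\barF{\overline F}
\newcommand\hK{\widehat K}
\newcommand\ip[2]{\langle #1,#2\rangle}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propt}{Properties}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rmq}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title{Karamata's theorems on the class $\M$:\\ exact conditions on the kernel and on the function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
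\maketitle

\begin{abstract}
Cadena and Kratz introduced the class $\M$ of positive functions $U$ for which $\log U(x)/\log x$ has a finite limit $\rho$. They extended two theorems of Karamata to it, assuming either a relation between $U$ and its integral or a concavity property. We replace these assumptions by one Tauberian condition, satisfied by all monotone functions and by all functions of $\M$. We also allow Mellin convolution with any nonzero complex measure whose open strip of absolute convergence $a<\Re z<b$ contains $\rho$. Among functions of upper order less than $b$ that satisfy this condition, the peaks of the convolution characterize those of order $\rho$ if and only if the Mellin transform of the kernel has no \emph{real} zero in $[\rho,b)$. Positive kernels need no growth bound. Sufficiency extends to finer scales, which answers a question of Cadena, Kratz and Omey. In several variables, under analogous growth and convergence assumptions and for homogeneous Lipschitz exponents, we determine all kernels for which the Tauberian implication holds.

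\vspace{2ex}
{\it Keywords: order of a function; Karamata's theorem; Tauberian theorem; Mellin convolution; sign-changing kernel; generalized moments; multivariate tails}

\vspace{2ex}
{\it AMS classification}: 26A12; 40E05; 44A35; 60G70
\end{abstract}

\section*{Introduction}

Since the 1930s, much of the use of regularly varying (RV) functions has rested on two theorems of Karamata: regular variation passes to integrals and to Laplace transforms, and it can be recovered from them. Wiener's theory tells which other averages allow such a recovery. The Mellin transform of the kernel must be free of zeros on a whole vertical line (see \cite[Chapter 4]{BGT}, and \cite{JMRS} for tails of measures).

Cadena and Kratz \cite{CK} enlarged the RV class by retaining only the order of growth. By their Theorem 1.1, the class they obtain can be described as follows.

\noindent{\it Definition.} A positive measurable function $U$, bounded on finite intervals, belongs to $\M(\rho)$, $\rho\in\R$, if
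\begin{equation}\label{eq:M}
\lim_{x\to\infty}\frac{\log U(x)}{\log x}=\rho .
\end{equation}
The class $\M$ is the union of the $\M(\rho)$, and $-\rho$ is called the $\M$-index of $U$.

Both theorems of Karamata have a version on $\M$, with a strong side condition in the converse direction. Theorem 2.2 of \cite{CK} recovers the order of $U$ from that of one of its integrals under the corresponding condition
\[
(C1r)\quad \frac{x^rU(x)}{\int_1^xt^{r-1}U(t)\,dt}\in\M(0)
\qquad\text{or}\qquad
(C2r)\quad \frac{x^rU(x)}{\int_x^\infty t^{r-1}U(t)\,dt}\in\M(0),
\]
which already compares the two orders. Theorem 2.4 of \cite{CK} recovers it from the Laplace transform when $x^{-\eta}U(x)$ is concave for a suitable $\eta$. The study was continued with Omey in \cite{CKO1,CKO2}. In \cite{CKO2}, which deals with finer scales, concavity is still assumed (Theorem 2.12), and the converse of Karamata's theorem is left open (Remark 2.11). Three questions arise. What is the right condition on $U$? Which transforms characterize $\M(\rho)$? What happens in several variables, a direction proposed at the end of \cite{CK}?

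We consider Mellin convolutions $k*U$, where $k$ is a nonzero complex measure whose open strip of absolute convergence $a<\Re z<b$ contains $\rho$. Unless $k\ge0$, we assume that the upper order of $U$ is less than $b$. We introduce a condition $(T)$ on $U$ alone, which follows from monotonicity and from each of the conditions above. We also introduce a class $\Ms(\rho)$ of possibly oscillating functions whose peaks have order $\rho$. Theorem \ref{teo:main} states that the equivalence
\[
U\in\M(\rho)\quad\Longleftrightarrow\quad k*U\in\Ms(\rho)\ \text{ and $U$ satisfies }(T)
\]
holds for all such $U$ exactly when the Mellin transform of $k$ has no zero on the \emph{real segment} $[\rho,b)$. This segment takes the place of Wiener's vertical line. When real zeros are present, the right-hand side still implies $U\in\M$. In several variables the exact condition for the Tauberian implication is geometric: the linear forms given by the real zeros must lie below the exponent of growth (Theorem \ref{teo:multi}).

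For a monotone function and a positive kernel, results of this kind are elementary. Relations between the orders of a tail and of its characteristic function go back to Binmore and Stratton \cite{BS}, and Cadena \cite{Cadena} recently studied the transfer of Matuszewska indices by the Williamson kernel. The difficulty here is cancellation, which we control by a weighted inequality for positive functions (Lemma \ref{lem:key}). It combines two older ideas. The first is that the absence of real zeros allows a kernel to be convolved into a nonnegative function; see Fekete and P\'olya \cite{FP} for polynomials and \cite{DE,KV} for continuous versions. The second is the use of exponential weights with a Lipschitz exponent, as in Agmon \cite{Agmon}. We also use Landau's theorem on Laplace transforms of positive functions, in the way that is classical for oscillation theorems.

Section 1 contains the characterization of $\M$ and shows that its assumptions are needed. Section 2 deduces the two theorems of Karamata, then treats finer scales and several variables. The proofs are gathered in the appendices.

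\section{Characterization of $\M$ by Mellin convolutions}

In this section $U$ is a positive Borel function on $[1,\infty)$, bounded on finite intervals and extended by $0$ to $(0,1)$. Its lower and upper orders $\mu(U)$ and $\nu(U)$ are the lower and upper limits in \eqref{eq:M}. As in \cite{CK}, $U\in\M_{-\infty}$ means that $\mu(U)=+\infty$. For a transform of $U$, membership of $\M(\rho)$ refers only to the limit \eqref{eq:M}.

A \emph{kernel} is a nonzero complex Radon measure $k$ on $(0,\infty)$ such that $\int t^{-\sigma}|k|(dt)<\infty$ for all $\sigma$ in some nonempty open interval. We denote the largest such interval by $(a,b)$, where $-\infty\le a<b\le\infty$, and set
\[
\check k(z)=\int t^{-z}\,k(dt)\quad(a<\Re z<b),\qquad k*U(x)=\int U(x/t)\,k(dt).
\]
We call $U$ \emph{admissible} if $\nu(U)<b$ or if $k\ge0$. In the first case $k*U$ converges absolutely, and in the second it is defined in $[0,\infty]$. If $k$ has a density, Lebesgue measurability of $U$ is enough in what follows.

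\subsection{The Tauberian condition and the class $\Ms$}

The following condition is modelled on Schmidt's slow decrease (see \cite[\S1.7]{BGT}), with $\log U$ and $\log x$ in place of $U$ and $x$.

\begin{defi}
$U$ satisfies $(T)$ if for every $\delta>0$ there is $\epsilon>0$ such that, for all large $x$, the interval $[x^{1-\delta},x^{1+\delta}]$ contains two intervals $I^-$ and $I^+$, each of the form $[yx^{-\epsilon},yx^{\epsilon}]$, with
\[
x^{-\delta}\sup_{I^-}U\ \le\ U(x)\ \le\ x^{\delta}\inf_{I^+}U .
\]
\end{defi}

This condition involves neither the kernel nor the order.

\begin{propt}\label{propt:T}~
\begin{itemize}
\item[(i)] Eventually monotone functions and functions of $\M$ satisfy $(T)$.
\item[(ii)] If $U$ satisfies $(T)$ and $W\in\M$, then $UW$ satisfies $(T)$.
\item[(iii)] Each of $(C1r)$, $(C2r)$ and the concavity of $x^{-\eta}U(x)$ implies $(T)$.
\end{itemize}
\end{propt}

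When $k$ changes sign, $k*U$ may vanish at arbitrarily large points although $U\in\M$. We therefore measure it by its peaks.

\begin{defi}
A complex function $V$ belongs to $\Ms(\rho)$ if $\nu(|V|)\le\rho$ and if, for every $\epsilon>0$ and all large $x$, there is $y\in[x^{1-\epsilon},x^{1+\epsilon}]$ with $|V(y)|\ge y^\rho x^{-\epsilon}$.
\end{defi}

We have $\M(\rho)\subset\Ms(\rho)$. Adding a term $O(x^\alpha)$ with $\alpha<\rho$ does not affect membership of either class.

\subsection{Main results}

\begin{teo}\label{teo:main}\textbf{Characterization of $\M(\rho)$}\\
Let $k$ be a kernel and $\rho\in(a,b)$. The equivalence
\begin{equation}\label{eq:main}
U\in\M(\rho)\quad\Longleftrightarrow\quad
\left\{\begin{array}{l}k*U\in\Ms(\rho)\\ U\text{ satisfies }(T)\end{array}\right.
\end{equation}
holds for every admissible $U$ if and only if $\check k$ has no zero in the real interval $[\rho,b)$. More precisely:
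\begin{itemize}
\item[(i)] the implication $\Longrightarrow$ holds for every $U$ if and only if $\check k(\rho)\ne0$;
\item[(ii)] the implication $\Longleftarrow$ holds for every admissible $U$ if and only if $\check k$ has no zero in $(\rho,b)$;
\item[(iii)] if $k\ge0$, then \eqref{eq:main} holds for every $U$, and also with $\M(\rho)$ in place of $\Ms(\rho)$.
\end{itemize}
\end{teo}

Real zeros can change the order of an admissible function, but they cannot take it out of $\M$.

\begin{teo}\label{teo:zeros}\textbf{Kernels with real zeros}\\
Let $k$ be a kernel and $\rho\in(a,b)$. Assume that $U$ satisfies $(T)$ and that $k*U\in\Ms(\rho)$.
\begin{itemize}
\item[(i)] If $U$ is admissible, then either $U\in\M(\rho)$, or $U\in\M(\sigma)$ for a real zero $\sigma\in(\rho,b)$ of $\check k$. In the second case
\[
\int_1^xt^{-\sigma-1}U(t)\,dt\sim c\,(\log x)^j
\]
for some $c>0$ and some integer $j\ge1$ not exceeding the multiplicity of $\sigma$.
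\item[(ii)] If $k$ vanishes on some interval $(0,t_0)$, then $U$ is admissible or belongs to $\M_{-\infty}$. For these kernels, $U\in\M\cup\M_{-\infty}$ therefore holds without any growth assumption.
\end{itemize}
\end{teo}

\begin{exm}
Let $k*U(x)=U(x)-2U(x/2)+4U(x/4)$, so that $\check k(z)=1-2^{1-z}+4^{1-z}$. This function is positive on $\R$. Hence \eqref{eq:main} holds for all $\rho$ and all $U$ with $\nu(U)<\infty$.

However, $\check k$ vanishes at $1\pm i\tau$, where $\tau=\pi/(3\log2)$. The increasing function $U(x)=x(2+\cos(\tau\log x))$ is not RV, while $k*U(x)=2x$ for $x\ge4$. So this kernel does not characterize RV.

The same kernel shows the need for $\Ms$. If $U=1$ except for $U(10^n)=2$ and $U(10^n/2)=3$, $n\ge1$, then $U\in\M(0)$ and $k*U(10^n)=0$.
\end{exm}

\subsection{On the assumptions}

Condition $(T)$ is necessary by Properties \ref{propt:T}. The assumptions that $\rho\in(a,b)$ and that $U$ is admissible cannot be removed either.

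\begin{prop}\label{prop:sharp}~
\begin{itemize}
\item[(i)] Let $k$ be any kernel and $\rho$ a finite endpoint of $(a,b)$. There is $U$ satisfying $(T)$, with $\mu(U)<\nu(U)=\rho$, such that $k*U$ converges absolutely on $[1,\infty)$ and belongs to $\Ms(\rho)$.
\item[(ii)] There is a kernel with a smooth real density of compact support, and with $\check k>0$ on $\R$, having the following property. For every $\rho\in\R$, some $U\in\M_{-\infty}$ satisfies $(T)$ and $k*U(x)=\check k(\rho)x^\rho$ for all large $x$.
\end{itemize}
\end{prop}

\section{Extension of Karamata-type results}

\subsection{Karamata's Theorem and Karamata's Tauberian Theorem}

Three positive kernels give the first consequences of Theorem \ref{teo:main}.

\begin{cor}\label{cor:kar}\textbf{Karamata's theorems on $\M$}\\
Let $\rho,r\in\R$. In each case below, $U\in\M(\rho)$ if and only if $U$ satisfies $(T)$ and $V\in\M(\rho)$:
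\begin{itemize}
\item[(i)] $\rho+r>0$ and $V(x)=x^{-r}\int_1^xt^{r-1}U(t)\,dt$;
\item[(ii)] $\rho+r<0$ and $V(x)=x^{-r}\int_x^\infty t^{r-1}U(t)\,dt$;
\item[(iii)] $\rho>-1$ and $V(x)=x^{-1}\int_0^\infty e^{-t/x}U(t)\,dt$, where $U$ may be given any nonnegative integrable values on $(0,1)$.
\end{itemize}
\end{cor}

\begin{rmq}
By Properties \ref{propt:T}, parts (i) and (ii) contain the statements (K1$^*$) and (K2$^*$) of \cite[Theorem 2.2]{CK}, and part (iii) contains \cite[Theorem 2.4]{CK}. For monotone $U$, no side condition remains. In the critical case $\rho+r=0$, treated in (K3$^*$), condition $(C1r)$ cannot be replaced by $(T)$. This is an instance of Proposition \ref{prop:sharp}, (i).
\end{rmq}

For tails of distributions, we obtain a characterization by generalized moments whose test function may change sign.

\begin{cor}\label{cor:mom}
Let $X\ge1$ be an unbounded random variable with tail $\barF$. Let $k$ be a kernel with $a<-\alpha<0<b$, and put $\kappa(y)=k((1/y,\infty))$. If $\check k$ has no zero in $[-\alpha,0)$, then
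\[
\barF\in\M(-\alpha)\quad\Longleftrightarrow\quad E\big[\kappa(X/x)\big]\in\Ms(-\alpha).
\]
\end{cor}

\subsection{Finer scales}\label{sec:fine}

From now on we use logarithmic coordinates, in one of two settings.
\begin{itemize}
\item \emph{On the half-line}, $d=1$ and $f(t)=U(e^t)$, so that $f=0$ on $(-\infty,0)$. The measure $K$ is the image of $k$ under the logarithm, and limits are taken as $t\to+\infty$.
\item \emph{On $\R^d$}, $f(t)=U(e^{t_1},\dots,e^{t_d})$ is a positive Borel function, bounded on bounded sets. The measure $K$ is a nonzero complex Radon measure on $\R^d$, and limits are taken as $|t|\to\infty$.
\end{itemize}
In both settings we write
\[
K*f(t)=\int f(t-y)\,K(dy),\qquad \hK(z)=\int e^{-\ip zy}K(dy).
\]
We denote by $D$ the interior of the convex set of $\sigma\in\R^d$ at which $\hK(\sigma)$ converges absolutely, and we assume $D\neq\emptyset$. On the half-line, $D=(a,b)$, $\hK=\check k$ and $K*f(t)=k*U(e^t)$. The closed ball with centre $t$ and radius $\ell$ is $B(t,\ell)$. A \emph{gauge} is a Lipschitz function $h:\R^d\to[1,\infty)$ that tends to infinity.

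\begin{defi}\label{def:gen}
Let $u:\R^d\to\R$ be Lipschitz and let $h$ be a gauge.
\begin{itemize}
\item $f\in\M(u,h)$ if $\log f=u+o(h)$.
\item A complex function $v$ belongs to $\Ms(u,h)$ if
\begin{itemize}
\item[(a)] $|v|\le e^{u+o(h)}$, and
\item[(b)] for every $\epsilon>0$ and all large $t$, some $s\in B(t,\epsilon h(t))$ satisfies $|v(s)|\ge e^{u(s)-\epsilon h(t)}$.
\end{itemize}
\item $f$ satisfies $(T_h)$ if for every $\delta>0$ there is $\epsilon>0$ such that, for all large $t$, the ball $B(t,\delta h(t))$ contains two balls $B^-$ and $B^+$ of radius $\epsilon h(t)$ with
\[
e^{-\delta h(t)}\sup_{B^-}f\ \le\ f(t)\ \le\ e^{\delta h(t)}\inf_{B^+}f .
\]
\end{itemize}
\end{defi}

Section 1 corresponds to $u(t)=\rho t$ and $h(t)=\max(1,|t|)$ on the half-line. Monotone functions satisfy $(T_h)$ for every gauge.

\begin{teo}\label{teo:fine}\textbf{Characterization on finer scales}\\
On the half-line, let $h$ be a gauge and let $u$ be Lipschitz with $u'(t)\to\rho\in(a,b)$. Assume that $\check k$ has no zero in $[\rho,b)$. Then, for every admissible $U$,
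\[
f\in\M(u,h)\quad\Longleftrightarrow\quad K*f\in\Ms(u,h)\ \text{ and $f$ satisfies }(T_h).
\]
If $k\ge0$, one may replace $\Ms(u,h)$ by $\M(u,h)$.
\end{teo}

\begin{rmq}{\it Link to a problem of Cadena, Kratz and Omey.}

The class $\M_0(L,\lambda)$ of \cite{CKO2} is $\M(\lambda h,h)$, where $h(t)=\int^{e^t}L(x)\,dx/x$ for large $t$, with $L>0$, $L\to0$ and $h\to\infty$. Their Proposition 2.10 shows that, for $r>0$,
\[
U\in\M_0(L,\lambda)\quad\Longrightarrow\quad x^{-r}\int_1^xt^{r-1}U(t)\,dt\in\M_0(L,\lambda),
\]
and their Remark 2.11 asks for the converse. Some condition is needed, since $U$ can be altered on a null set. Theorem \ref{teo:fine}, with $\rho=0$ and the kernel of Corollary \ref{cor:kar}, (i), shows that the converse holds exactly for the functions satisfying $(T_h)$, in particular for all monotone ones. The kernel of (ii) gives the same answer for tail integrals with $r<0$. The kernel of (iii) removes the concavity assumption from \cite[Theorem 2.12]{CKO2}.
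\end{rmq}

\subsection{Results in several variables}

We work on $\R^d$ with $h(t)=\max(1,|t|)$. The order is replaced by an exponent $u$ that is homogeneous, meaning that $u(\lambda t)=\lambda u(t)$ for $\lambda\ge0$. Asymptotics of this type are used to model joint tails; see \cite{WT,deValk}. For a compact convex set $Q$, let $p_Q(t)=\max_{\sigma\in Q}\ip\sigma t$. We call $f$ \emph{admissible} if $K\ge0$, or if $f\le Ce^{p_Q}$ for some constant $C$ and some compact convex $Q\subset D$.

\begin{teo}\label{teo:multi}\textbf{Multivariate Tauberian Theorem}\\
Let $u$ be homogeneous and Lipschitz, with $\nabla u\in P$ almost everywhere for some compact convex $P\subset D$.
\begin{itemize}
\item[(i)] The implication
\[
K*f\in\Ms(u,h)\ \text{ and $f$ satisfies }(T_h)\quad\Longrightarrow\quad f\in\M(u,h)
\]
holds for every admissible $f$ if and only if
\begin{equation}\label{eq:Z}
\ip\sigma t\le u(t)\quad\text{for all $t\in\R^d$ and all $\sigma\in D$ with }\hK(\sigma)=0 .
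\end{equation}
\item[(ii)] The reverse implication holds if the unit vectors $e$ at which $u$ is differentiable and $\hK(\nabla u(e))\ne0$ are dense in the unit sphere.
\end{itemize}
In particular, both implications hold when $\hK$ has no zero in the real set $D$.
\end{teo}

No convexity is required of $u$. Positive joint survival functions satisfy $(T_h)$, since they are nonincreasing in each variable.

\begin{exm}
Let $d=2$, and let $K$ have mass $1$ at $(\pm1,0)$ and $(0,\pm1)$, and mass $-6$ at the origin. The real zeros of $\hK$ form the closed curve $\cosh\sigma_1+\cosh\sigma_2=3$. The implication in (i) holds exactly when $u$ dominates the support function of this curve.
\end{exm}

\begin{exm}
Theorem \ref{teo:zeros}, (i), does not extend to $d=2$. Let $K*f(t)=f(t_1,t_2)-f(t_1-1,t_2)$ and $u(t)=-|t|$. Take $f(t)=e^{-|t|}+e^{g(t_2)}$, where $g\ge0$ is Lipschitz and $g(s)/s$ has no limit at $+\infty$. Since $1\le f(t)e^{-g(t_2)}\le2$, the function $f$ is admissible and satisfies $(T_h)$, but it has no homogeneous exponent. Yet $K*f=K*e^u\in\Ms(u,h)$ by Theorem \ref{teo:multi}, (ii).
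\end{exm}

\section{Conclusion}

For orders inside the strip of convergence and for admissible functions, we have found all the kernels that characterize $\M(\rho)$, together with a necessary and sufficient Tauberian condition. Only the real zeros of the Mellin transform matter. The kernels that characterize $\M(\rho)$ also characterize its refinements by a gauge. In several variables, \eqref{eq:Z} is the exact condition for the Tauberian implication.

Two points are not settled here. The condition in Theorem \ref{teo:multi}, (ii), is only shown to be sufficient, and we have not classified the exceptions caused by real zeros on the finer scales.

\appendix

\section{Auxiliary results}

This appendix covers both settings of \S\ref{sec:fine}. We write
\[
v=K*f,\qquad m(t)=\int_{B(t,1)}f(s)\,ds .
\]
Constants $C$ may change from line to line, but do not depend on the variables $s$ and $t$. The number $L\ge1$ bounds the Lipschitz constants of $u$ and $h$, and the norms of the points of the compact sets $P$, $Q$ in use. If $\delta\le1/(2L)$, then $h(t)/2\le h\le2h(t)$ on $B(t,\delta h(t))$, and this ball goes to infinity with $t$. It is enough to check $(T_h)$ for small $\delta$, and condition (b) for small $\epsilon$.

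For a compact convex set $Q$, we call $\psi$ a \emph{$Q$-function} if $\psi(s+y)-\psi(s)\le p_Q(y)$ for all $s,y$. Equivalently, $\psi$ is Lipschitz and $\nabla\psi\in Q$ almost everywhere. Maxima and averages of $Q$-functions are $Q$-functions, and so is $p_Q$. If $Q\subset D$, some neighbourhood of $Q$ lies in the convex hull of finitely many points of $D$. Hence there is $\gamma>0$ such that
\begin{equation}\label{eq:mom}
\int e^{p_Q(-y)+2\gamma|y|}\,|K|(dy)<\infty .
\end{equation}

\subsection{A weighted inequality}

Fix a smooth probability density $\varphi$ supported in $B(0,1)$, and put $\psi_N(s)=\int\psi(s-Ny)\varphi(y)\,dy$.

\begin{lem}\label{lem:key}
Let $Q\subset D$ be compact and convex, and let $S\subset Q$ be a compact set on which $\hK$ has no zero. There are constants $N$ and $C$, depending only on $K$, $Q$ and $S$, with the following property. For every $Q$-function $\psi$ and every Borel $f\ge0$ with $\int fe^{-\psi}<\infty$,
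\begin{equation}\label{eq:key}
\int fe^{-\psi}\le C\int|K*f|\,e^{-\psi}+C\int_Afe^{-\psi},\qquad A=\{s:\nabla\psi_N(s)\notin S\}.
\end{equation}
\end{lem}

\begin{proof}
We may assume $S\neq\emptyset$. Let $c_0=\min_S|\hK|>0$ and define on $Q$ the continuous function
\[
\theta=\overline{\hK}\big/\max(|\hK|^2,c_0^2).
\]
Then $\theta\hK$ takes its values in $[0,1]$ and equals $1$ on $S$. Let $\omega$ be the modulus of continuity of $\theta$.

The function $\psi_N$ is a smooth $Q$-function with $|\psi_N-\psi|\le LN$. Its gradient is $(c_1/N)$-Lipschitz, where $c_1$ does not depend on $\psi$ or $N$. Consider the test function $q=\theta(\nabla\psi_N)\,e^{-\psi_N}$. For fixed $s$, with $\sigma=\nabla\psi_N(s)$, we have
\begin{multline}\label{eq:err}
e^{\psi_N(s)}\int q(s+y)K(dy)-\theta(\sigma)\hK(\sigma)\\
=\int\Big[\theta\big(\nabla\psi_N(s+y)\big)e^{\psi_N(s)-\psi_N(s+y)}-\theta(\sigma)e^{-\ip\sigma y}\Big]K(dy).
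\end{multline}
The two exponents in the bracket are at most $p_Q(-y)$, and they differ by at most $c_1|y|^2/N$. The modulus of the bracket is therefore at most
\[
e^{p_Q(-y)}\Big(\omega\big(c_1|y|/N\big)+c_0^{-1}\min\big(1,c_1|y|^2/N\big)\Big).
\]
By \eqref{eq:mom} and dominated convergence, we can fix $N$, independently of $s$ and $\psi$, so that \eqref{eq:err} has modulus at most $1/2$. Then
\[
\Re\int q(s+y)K(dy)\ \ge\ \Big(\tfrac12-1_A(s)\Big)e^{-\psi_N(s)} .
\]
Multiply by $f(s)\ge0$ and integrate. Fubini's theorem applies because $|q(s+y)|\le c_0^{-1}e^{-\psi_N(s)}e^{p_Q(-y)}$. We get
\[
\frac12\int fe^{-\psi_N}-\int_Afe^{-\psi_N}\le\Re\int q\cdot(K*f)\le c_0^{-1}\int|K*f|\,e^{-\psi_N}.
\]
Replacing $\psi_N$ by $\psi$ costs a factor $e^{2LN}$.
\end{proof}

\subsection{From integral estimates to pointwise estimates}

\begin{lem}\label{lem:T}
Condition $(T_h)$ holds if $f$ is nondecreasing in every coordinate, or nonincreasing in every coordinate (eventually, on the half-line). It is preserved under multiplication by a function of $\M(u,h)$, for any Lipschitz $u$. In particular it holds on $\M(u,h)$.
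\end{lem}

\begin{proof}
In the monotone case, take $\epsilon=\delta/(2\sqrt d)$ and the balls centred at $t\pm\epsilon h(t)(1,\dots,1)$. For the second claim, apply $(T_h)$ with $\delta'=\delta/(L+2)$. On $B(t,\delta'h(t))$, for large $t$, the logarithm of the multiplier differs from its value at $t$ by at most $(L+1)\delta'h(t)$. The last claim follows by multiplying the constant function $1$.
\end{proof}

In the next three lemmas, $u$ is a $P$-function for a compact convex $P\subset D$. On the half-line, if $u'\to\rho\in(a,b)$, we can take for $P$ an arbitrarily small interval around $\rho$. Indeed, making $u$ affine with slope $\rho$ on some interval $(-\infty,t_1]$ changes none of the classes.

\begin{lem}\label{lem:direct}
Assume $f\le e^{u+o(h)}$. There is $\gamma>0$ such that, for $0<\eta\le\gamma/L$, all $s$ and all $\ell\ge0$,
\[
f(s)\le C_\eta e^{u(s)+\eta h(s)},\qquad
\int_{|y|\ge\ell}f(s-y)\,|K|(dy)\le C_\eta e^{u(s)+\eta h(s)-\gamma\ell}.
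\]
In particular $v$ satisfies condition (a) of Definition \ref{def:gen}.
\end{lem}

\begin{proof}
The first bound holds because $f$ is bounded on bounded sets (and, on the half-line, vanishes for $s<0$). It gives $f(s-y)\le C_\eta e^{u(s)+\eta h(s)}e^{p_P(-y)+\gamma|y|}$. Now use \eqref{eq:mom} for $P$.
\end{proof}

\begin{lem}\label{lem:taub}~
\begin{itemize}
\item[(i)] If $f$ satisfies $(T_h)$ and $m\le e^{u+o(h)}$, then $f\le e^{u+o(h)}$.
\item[(ii)] If in addition $v$ satisfies condition (b), then $f\in\M(u,h)$.
\item[(iii)] If $K\ge0$, then $f\in\M(u,h)$ implies $v\in\M(u,h)$. Conversely, $v\in\Ms(u,h)$ and $(T_h)$ imply $f\in\M(u,h)$.
\end{itemize}
\end{lem}

\begin{proof}
In (i) and (ii), fix $\delta\le1/(2L)$ and the corresponding $\epsilon\le\delta$ of $(T_h)$. Let $t$ be large and $H=h(t)$.
\begin{itemize}
\item{\it Proof of (i)}

Let $c$ be the centre of $B^+$. Since $B(c,1)\subset B^+$,
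\[
f(t)\le Ce^{\delta H}m(c)\le Ce^{\delta H+u(c)+\delta h(c)}\le Ce^{u(t)+(L+3)\delta H}.
\]
As $\delta$ is arbitrarily small, the claim follows.

\item{\it Proof of (ii)}

By (i), Lemma \ref{lem:direct} applies. Put $\eta=\min(\epsilon/4,\gamma\epsilon/16,\gamma/L)$, and let $c$ now be the centre of $B^-$. Condition (b) at $c$ provides $s$ with
\[
|s-c|\le2\eta H\le\epsilon H/2,\qquad|v(s)|\ge e^{u(s)-2\eta H}.
\]
In the integral defining $v(s)$, the region $|y|\ge\epsilon H/2$ contributes at most
\[
Ce^{u(s)+2\eta H-\gamma\epsilon H/2}\le Ce^{u(s)-6\eta H}\le|v(s)|/2 .
\]
On the remaining region, $s-y\in B^-$. Since $|K|(B(0,\ell))\le Ce^{L\ell}$, we obtain
\[
\tfrac12e^{u(s)-2\eta H}\le Ce^{L\epsilon H/2}\,e^{\delta H}f(t).
\]
As $u(s)\ge u(t)-L\delta H$, this gives $\log f(t)\ge u(t)-(2L+2)\delta H-C$. Together with (i), it proves that $f\in\M(u,h)$.

\item{\it Proof of (iii)}

Choose $y_0$ such that $c_0=K(B(y_0,1))>0$. Then
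\[
v(t)\ge c_0\inf_{B(t-y_0,1)}f,\qquad\int_{B(t+y_0,2)}v\ \ge\ c_0\,m(t).
\]
The first inequality and Lemma \ref{lem:direct} give the first claim. The second inequality and condition (a) give $m\le e^{u+o(h)}$, so that (ii) applies.\qedhere
\end{itemize}
\end{proof}

\begin{lem}\label{lem:abel}
Let $f\in\M(u,h)$.
\begin{itemize}
\item[(i)] Let $S\subset Q\subset D$ be compact and convex, with $\hK\ne0$ on $S$, and let $\gamma_0,\epsilon_0>0$. Suppose that for each $t$ in a set $\Theta$ there is a $Q$-function $\psi$ with
\[
\psi(t)=u(t),\qquad\psi(s)\ge u(s)+\gamma_0|s-t|\ \text{ for all }s,\qquad\nabla\psi\in S\ \text{ a.e. on }B(t,\epsilon_0h(t)).
\]
Then condition (b) holds for large $t\in\Theta$.
\item[(ii)] On the half-line, if $u'\to\rho\in(a,b)$ and $\hK(\rho)\ne0$, then $v\in\Ms(u,h)$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), fix $\epsilon<\epsilon_0/2$. For large $t\in\Theta$, put $H=h(t)$ and $B=B(t,\epsilon H)$. By Lemma \ref{lem:direct}, for small $\eta>0$ and all $s$,
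\[
\big(f(s)+|v(s)|\big)e^{-\psi(s)}\le C_\eta\,e^{\eta H-3\gamma_0|s-t|/4}.
\]
Thus Lemma \ref{lem:key} applies. Taking $\eta\le\gamma_0\epsilon/4$, we also see that the integral of $(f+|v|)e^{-\psi}$ outside $B$ is at most $Ce^{-\gamma_0\epsilon H/4}$. Since $S$ is convex, the set $A$ of \eqref{eq:key} does not meet $B$ once $\epsilon_0H\ge2N$. If $|v|<e^{u-\epsilon H}$ throughout $B$, then \eqref{eq:key} yields
\[
\int fe^{-\psi}\le Ce^{-\epsilon H}+Ce^{-\gamma_0\epsilon H/4}.
\]
But the ball $B(t,1)$ alone contributes $e^{-o(H)}$ to the left-hand side. This is impossible for large $t$, which proves (i).

For (ii), choose $\gamma_0$ such that $S=Q=[\rho-2\gamma_0,\rho+2\gamma_0]$ lies in $(a,b)$ and contains no zero of $\hK$. Arrange that $|u'-\rho|\le\gamma_0$ almost everywhere, and apply (i) with $\psi(s)=u(s)+\gamma_0|s-t|$. Condition (a) comes from Lemma \ref{lem:direct}.
\end{proof}

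\subsection{A construction of functions without cancellation}

\begin{lem}\label{lem:rand}
Let $g\ge0$ be a Borel function and $J\subset\Z^d$, with $|K|*g(j)<\infty$ for $j\in J$. Let $E_j$, $j\in J$, be Borel sets such that no point lies in more than two of them. Then there is a Borel function $f$ with $g/2\le f\le3g/2$ such that, for all but finitely many $j\in J$,
\[
|K*f(j)|\ \ge\ \tfrac18(1+|j|)^{-d-1}\,\big(|K|*(g1_{E_j})\big)(j).
\]
\end{lem}

\begin{proof}
Write $K=\zeta|K|$ with $\zeta$ Borel and $|\zeta|=1$. Let $\chi_j(t)$ be $1_{E_j}(t)$ times the sign of $\Re\zeta(j-t)$, or times the sign of $\Im\zeta(j-t)$. Since $|\Re\zeta|+|\Im\zeta|\ge1$, one of these choices gives
\[
|K*(g\chi_j)(j)|\ge\tfrac12\big(|K|*(g1_{E_j})\big)(j).
\]
Put $f=g\,(1+\frac14\sum_j\xi_j\chi_j)$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Then $K*f(j)=A_j+\xi_jB_j$, where $B_j=\frac14K*(g\chi_j)(j)$ and $A_j$ is independent of $\xi_j$. For $\eta>0$, the event $|A_j+\xi_jB_j|<\eta|B_j|$ has probability at most $\eta$. Take $\eta=(1+|j|)^{-d-1}$ and apply the Borel--Cantelli lemma.
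\end{proof}

\begin{rmq}\label{rmq:f0}
Let $h(t)=\max(1,|t|)$, and let $u$ be a $P$-function with $P\subset D$. Then there is $f_0$ with $e^u/2\le f_0\le3e^u/2$ (for $t\ge0$, on the half-line) and $K*f_0\in\Ms(u,h)$.

To see this, choose a half-open unit cube $I$ with $|K|(I)>0$. Apply the lemma with $E_j=j-I$ and $g=e^u$ (set to $0$ for $t<0$, on the half-line). We get $|K*f_0(j)|\ge e^{u(j)-o(|j|)}$ at all large lattice points, which gives (b). Lemma \ref{lem:direct} gives (a).
\end{rmq}

\section{Proofs of results given in Section 1}

Here we work on the half-line with $h(t)=\max(1,|t|)$.

\begin{proof}[Proof of Properties \ref{propt:T}]
Parts (i) and (ii) are cases of Lemma \ref{lem:T}. Under each condition in (iii), $U$ is eventually the product of a monotone function and a function of $\M$. For $(C1r)$ and $(C2r)$, the monotone factor is the integral. In the third case it is $x^{-\eta}U(x)$, because a positive concave function on a right half-line is nondecreasing.
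\end{proof}

We recall two classical facts on $F(z)=\int_0^\infty f(t)e^{-zt}dt$, where $f\ge0$.
\begin{itemize}
\item Landau's theorem \cite[Chapter II, Theorem 5b]{Widder}: if the abscissa of convergence $\sigma$ of $F$ is finite, then $F$ has no holomorphic extension to a neighbourhood of $\sigma$.
\item Karamata's Tauberian Theorem \cite[Theorem 1.7.1]{BGT}: if $F(\sigma+s)\sim c\,j!\,s^{-j}$ as $s\downarrow0$, with $c>0$ and an integer $j\geq1$, then
\begin{equation}\label{eq:kar}
\int_0^Tf(t)e^{-\sigma t}dt\sim c\,T^j\qquad(T\to\infty).
\end{equation}
\end{itemize}
Note also that $\hK$ is not identically zero, since $K\ne0$. Its zeros in the strip are thus isolated.

\begin{proof}[Proof of Theorem \ref{teo:zeros}]~
\begin{itemize}
\item{\it Proof of (i)}

The case $k\ge0$ is Lemma \ref{lem:taub}, (iii). Assume $\nu(U)<b$, and let $\sigma\le\nu(U)$ be the abscissa of convergence of $F$. If $\sigma\le\rho$, then $m(t)\le e^{\rho t+o(t)}$, and Lemma \ref{lem:taub}, (ii), gives $U\in\M(\rho)$.

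Suppose $\sigma>\rho$. For every $\beta\in(\nu(U),b)$ we have $f(t)\le Ce^{\beta t}$, hence $|v(t)|\le Ce^{\beta t}$, on all of $\R$. Moreover $|v(t)|\le e^{\rho t+o(t)}$ at $+\infty$. So $G(z)=\int_\R v(t)e^{-zt}dt$ is holomorphic for $\rho<\Re z<b$. By Fubini's theorem, $G=\hK F$ for $\sigma<\Re z<b$.

Therefore $F=G/\hK$ extends meromorphically to a neighbourhood of $\sigma$. By Landau's theorem it has a pole there, of some order $j\ge1$. Thus $\hK$ vanishes at $\sigma$ to order at least $j$. The leading coefficient of the pole is positive because $F>0$ on $(\sigma,\infty)$. Hence \eqref{eq:kar} holds, which is the stated asymptotic formula.

It remains to show that $U\in\M(\sigma)$. We have $m(t)\le e^{\sigma t+o(t)}$, so $\nu(U)\le\sigma$ by Lemma \ref{lem:taub}, (i). Let $\delta<1/2$, and let $B^-\subset[(1-\delta)t,(1+\delta)t]$ be the interval of length $2\epsilon t$ given by $(T)$. By \eqref{eq:kar}, $\int_{B^-}f(s)e^{-\sigma s}ds\ge1$ for large $t$. Consequently
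\[
e^{\delta t}f(t)\ \ge\ \sup_{B^-}f\ \ge\ \frac{e^{\sigma t-|\sigma|\delta t}}{2\epsilon t}.
\]
Letting $\delta\to0$ gives $\mu(U)\ge\sigma$.

\item{\it Proof of (ii)}

Here $b=\infty$, and $v$ is bounded on finite intervals. After translating $K$, which translates $v$, we may assume that $K$ is supported in $[0,\infty)$.

Suppose $U\notin\M_{-\infty}$. There are $M\ge0$ and $t_n\to\infty$ with $f(t_n)\le e^{Mt_n}$. Condition $(T)$ with $\delta=1/2$ gives intervals $J_n=[T_n-2\epsilon t_n,T_n]\subset[t_n/2,3t_n/2]$ on which $f\le e^{(M+1)t_n}$. Choose $\beta>\max(\rho,2M+2)$ with $\hK(\beta)\ne0$, and put
\[
F_n=\int_0^{T_n}f(s)e^{-\beta s}ds,\qquad\tau(\ell)=\int_{(\ell,\infty)}e^{-\beta y}|K|(dy).
\]
By Fubini's theorem,
\[
\int_0^{T_n}v(t)e^{-\beta t}dt=\int_0^{T_n}f(s)e^{-\beta s}\int_{[0,T_n-s]}e^{-\beta y}K(dy)\,ds .
\]
The left-hand side is bounded because $\beta>\rho$. The inner integral differs from $\hK(\beta)$ by at most $\tau(T_n-s)$. Hence
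\[
|\hK(\beta)|\,F_n\le C+\tau(2\epsilon t_n)F_n+\tau(0)\int_{J_n}f(s)e^{-\beta s}ds .
\]
The last integral is at most $t_ne^{(M+1-\beta/2)t_n}\to0$, and $\tau(2\epsilon t_n)\to0$. So $F_n$ is bounded and $F(\beta)<\infty$. Lemma \ref{lem:taub}, (i), gives $\nu(U)\le\beta<b$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Sufficiency in (i) follows from Lemma \ref{lem:abel}, (ii), and Lemma \ref{lem:T}. Sufficiency in (ii) follows from Theorem \ref{teo:zeros}, (i). Part (iii) follows from Lemma \ref{lem:taub}, (iii), and Lemma \ref{lem:T}.

For necessity, let $\sigma\in[\rho,b)$ be a zero of $\hK$ and put $e_\sigma(t)=e^{\sigma t}1_{[0,\infty)}(t)$. For any $\alpha\in(a,\rho)$,
\[
|K*e_\sigma(t)|=\Big|\int_{y>t}e^{\sigma(t-y)}K(dy)\Big|\le e^{\alpha t}\int e^{-\alpha y}|K|(dy).
\]
If $\sigma=\rho$, then $U(x)=x^\rho$ contradicts the implication in (i).

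If $\sigma>\rho$, take $f_0$ from Remark \ref{rmq:f0} with $u(t)=\rho t$, and let $f=f_0+e_\sigma$. The corresponding $U$ lies in $\M(\sigma)$, so it is admissible and satisfies $(T)$. Since $k*U\in\Ms(\rho)$, it contradicts the implication in (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]~
\begin{itemize}
\item{\it Proof of (i)}

Replacing $K(dy)$ by $e^{-\rho y}K(dy)$ and $f(t)$ by $e^{-\rho t}f(t)$, we may assume $\rho=0$. Let $\kappa_n=|K|([n,n+1))$ for $n\in\Z$. Since $0$ is an endpoint of $(a,b)$,
\[
\limsup_{|n|\to\infty}\frac{\log\kappa_n}{|n|}=0 .
\]
Fix $n_0$ with $\kappa_{n_0}>0$. Choose integers $n_i$, $i\ge1$, such that $T_i=|n_i|$ satisfies $T_1\ge2$, $T_{i+1}\ge10T_i$ and $\log\kappa_{n_i}=o(T_i)$. Let $G=\bigcup_i[2T_i,3T_i]$ and define, for $t\ge0$,
\[
w(t)=\frac{1}{(1+t)^2\big(1+|K|([-t-1,t+1])\big)},\qquad g(t)=w(t)\,e^{-\operatorname{dist}(t,\R\setminus G)},
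\]
with $g=0$ on $(-\infty,0)$. The function $w$ is nonincreasing and $w(t)=e^{-o(t)}$. For $t\ge0$,
\begin{equation}\label{eq:upper}
|K|*g(t)\le|K|([0,t])+\sum_{n\ge0}\kappa_{-n-1}w(n)\le|K|([0,t])+2=e^{o(t)}.
\end{equation}

For an integer $j\ge0$, put $n(j)=n_i$ if $j\in[2T_i,3T_i]$, and $n(j)=n_0$ if $j\notin G$. Let $E_j=j-[n(j),n(j)+1)$. For $j\in[2T_i,3T_i]$, this set lies in $(T_i-1,2T_i]$ or in $(3T_i-1,4T_i]$. The sets $E_j$ with $j\in G$ are therefore disjoint, and so are those with $j\notin G$.

For large $j$, the set $E_j$ lies in $[0,2j]$, within distance $|n_0|+1$ of $\R\setminus G$. Hence
\[
\big(|K|*(g1_{E_j})\big)(j)\ge e^{-|n_0|-1}w(2j)\,\kappa_{n(j)}=e^{o(j)}.
\]
Let $f$ be given by Lemma \ref{lem:rand}. With \eqref{eq:upper}, we get $k*U\in\Ms(0)$. Since $\log f$ is a Lipschitz function plus $o(t)$, condition $(T)$ holds by Lemma \ref{lem:T}. Finally $\nu(U)=0$, while the points $t=5T_i/2$ show that $\mu(U)\le-1/5$.

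\item{\it Proof of (ii)}

Let $\sigma_n=10^{n+1}$ and $z_n=\sigma_n+i/2$ for $n\ge0$. The entire function
\[
E(z)=\prod_{n\ge0}(1-z/z_n)(1-z/\overline{z_n})
\]
has order zero and is positive on $\R$. Take a nonzero function $\phi\ge0$ of compact support whose Fourier transform is $O(e^{-c|\tau|^{1/2}})$ for some $c>0$, for instance $\exp(-1/(1-t^2))$ on $(-1,1)$. Then $E\widehat\phi$ has exponential type, decreases rapidly on the imaginary axis, and is positive on $\R$. By the Paley--Wiener theorem, $E\widehat\phi=\hK$ for a smooth real function $K$ of compact support.

Put $\ell_0(t)=\sigma_0t$ and $\ell_{n+1}(t)=\ell_n(t)+(\sigma_{n+1}-\sigma_n)(t-n-1)$, so that $\ell_n$ has slope $\sigma_n$. The series
\[
f_1(t)=\sum_{n\ge0}e^{\ell_n(t)}\cos\frac{t-n}2
\]
converges locally uniformly. Since $\hK(z_n)=\hK(\overline{z_n})=0$, we have $K*f_1=0$.

On $[n,n+1]$, the largest of the $\ell_j$ is $\ell_n$, and $\ell_j\le\ell_n-90(|j-n|-1)$. There the cosines with $|j-n|\le1$ exceed $1/2$. It follows that
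\[
\tfrac14\exp\big(\max_j\ell_j\big)\le f_1\le4\exp\big(\max_j\ell_j\big)\qquad\text{on }[0,\infty).
\]
The function $\max_j\ell_j$ is increasing and grows faster than any linear function. So $U(x)=x^\rho+f_1(\log x)$ belongs to $\M_{-\infty}$ and satisfies $(T)$. As $K$ has compact support, $k*U(x)=\check k(\rho)x^\rho$ for large $x$.\qedhere
\end{itemize}
\end{proof}

\section{Proofs of results given in Section 2}

\subsection{Section 2.1}

\begin{proof}[Proof of Corollary \ref{cor:kar}]
Apply Theorem \ref{teo:main}, (iii), to the kernels
\[
t^{-r-1}1_{[1,\infty)}(t)\,dt,\qquad t^{-r-1}1_{(0,1]}(t)\,dt,\qquad t^{-2}e^{-1/t}\,dt .
\]
Their intervals $(a,b)$ are $(-r,\infty)$, $(-\infty,-r)$ and $(-1,\infty)$. In the first two cases $V=k*U$. In the third, $V(x)=k*U(x)+O(1/x)$, and the error is negligible because $\rho>-1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mom}]
Let $U=\barF$ on $[1,\infty)$. This function is monotone, and it is admissible because $\nu(U)\le0<b$. By Fubini's theorem,
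\[
E[\kappa(X/x)]=\int P(X>x/t)\,k(dt)=k*U(x)+k((x,\infty)).
\]
The last term is $O(x^{\alpha'})$ for any $\alpha'\in(a,-\alpha)$. The direct implication thus follows from Theorem \ref{teo:main}, (i).

For the converse, use Theorem \ref{teo:zeros}, (i). Its second case would require a zero $\sigma\in(-\alpha,0]$, hence $\sigma=0$. We would then have $\int_1^x\barF(t)\,dt/t\sim c(\log x)^j$ with $j\ge1$, which contradicts $\barF\to0$.
\end{proof}

\subsection{Section 2.2}

\begin{proof}[Proof of Theorem \ref{teo:fine}]
The direct implication follows from Lemma \ref{lem:abel}, (ii), and Lemma \ref{lem:T}. The case $k\ge0$ is covered by Lemma \ref{lem:taub}, (iii). For the converse when $\nu(U)<b$, it suffices by Lemma \ref{lem:taub}, (ii), to prove that $m\le e^{u+o(h)}$.

Choose $\beta\in(\max(\rho,\nu(U)),b)$, and then $\alpha\in(a,\rho)$ such that $\hK$ has no zero in $Q=[\alpha,\beta]$. Put $\gamma_0=\min(\rho-\alpha,\beta-\rho)/3$, and arrange that $|u'-\rho|\le\gamma_0$ almost everywhere. For $t>0$, consider
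\[
\psi(s)=\max\big(\alpha(s-t),\beta(s-t)\big)\ \ge\ u(s)-u(t)+2\gamma_0|s-t| .
\]
Since $\beta>\nu(U)$, we have $\int fe^{-\psi}<\infty$. Lemma \ref{lem:key} with $S=Q$, for which $A=\emptyset$, gives $m(t)\le C\int|v|e^{-\psi}$.

As $f(s)\le Ce^{\beta s}$, we have $|v(s)|\le Ce^{\beta s}$ on $\R$. Hence
\[
\int_{-\infty}^0|v|e^{-\psi}\le Ce^{\alpha t}\le Ce^{u(t)}.
\]
On $[0,\infty)$, condition (a) and local boundedness give $|v|\le C_\eta e^{u+\eta h}$. For $0<\eta\le\gamma_0/L$ we obtain
\[
\int_0^\infty|v|e^{-\psi}\le C_\eta e^{u(t)+\eta h(t)}\int_\R e^{-\gamma_0|s-t|}ds .
\]
Thus $m(t)\le C_\eta e^{u(t)+\eta h(t)}$ for every small $\eta>0$.
\end{proof}

\subsection{Section 2.3}

\begin{proof}[Proof of Theorem \ref{teo:multi}]~
\begin{itemize}
\item{\it Proof of the sufficiency of \eqref{eq:Z}}

The case $K\ge0$ is Lemma \ref{lem:taub}, (iii). Assume $f\le Ce^{p_{Q_0}}$, with $Q_0\subset D$ compact and convex. Then $v$ is bounded on bounded sets. Choose $\delta_0>0$ such that
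\[
Q=\operatorname{conv}(Q_0\cup P)+B(0,\delta_0)\subset D .
\]
Fix $0<\delta\le\delta_0$ and put $u_\delta(s)=u(s)+\delta|s|$. We will prove that
\begin{equation}\label{eq:goal}
\int fe^{-u_\delta}<\infty .
\end{equation}
Since $\delta$ is arbitrarily small, this gives $m\le e^{u+o(h)}$, and Lemma \ref{lem:taub}, (ii), then gives $f\in\M(u,h)$.

By \eqref{eq:Z}, $\hK$ has no zero on the compact set
\[
S=\big\{\sigma\in Q:\ \ip\sigma e\ge u(e)+\delta/2\ \text{ for some unit vector }e\big\}.
\]
Let $N$ and $C$ be given by Lemma \ref{lem:key} for $Q$ and $S$. For $R>0$, consider the $Q$-function
\[
\psi=\max(u_\delta,\ p_Q-R).
\]
Since $p_Q(s)\ge p_{Q_0}(s)+\delta_0|s|$, we have $\int fe^{-\psi}<\infty$.

The function $\psi$ is convex along each ray from the origin, and $\psi(0)=0$. Hence $\ip{\nabla\psi(s)}s\ge\psi(s)\ge u_\delta(s)$ wherever $\psi$ is differentiable. Averaging this inequality, we get for every $s$
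\begin{align*}
\ip{\nabla\psi_N(s)}s&\ge\int\ip{\nabla\psi(s-Ny)}{s-Ny}\,\varphi(y)\,dy-LN\\
&\ge\int u_\delta(s-Ny)\,\varphi(y)\,dy-LN\ \ge\ u(s)+\delta|s|-2LN .
\end{align*}
Therefore $\nabla\psi_N(s)\in S$ whenever $|s|\ge4LN/\delta$. The set $A$ in \eqref{eq:key} is thus contained in the ball $B_0=B(0,4LN/\delta)$, which does not depend on $R$. Using $\psi\ge u_\delta$, we obtain
\[
\int fe^{-\psi}\le C\int|v|e^{-u_\delta}+C\int_{B_0}fe^{-u_\delta}.
\]
The right-hand side is independent of $R$, and it is finite by condition (a). As $R\to\infty$, $\psi$ decreases to $u_\delta$, and monotone convergence gives \eqref{eq:goal}.

\item{\it Proof of the necessity of \eqref{eq:Z}}

Suppose that $\hK(\sigma)=0$ and $\ip\sigma e>u(e)$, for some $\sigma\in D$ and some $e\in\R^d$. Take $f_0$ from Remark \ref{rmq:f0} and put $f(t)=f_0(t)+e^{\ip\sigma t}$. Then
\[
\log f(t)=\max\big(u(t),\ip\sigma t\big)+O(1).
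\]
So $f$ is admissible, with $Q=\operatorname{conv}(P\cup\{\sigma\})$, and it satisfies $(T_h)$ by Lemma \ref{lem:T}. Moreover $K*f=K*f_0\in\Ms(u,h)$. The values of $f$ on the ray through $e$ show that $f\notin\M(u,h)$.

\item{\it Proof of (ii)}

Let $f\in\M(u,h)$. Conditions $(T_h)$ and (a) follow from Lemmas \ref{lem:T} and \ref{lem:direct}.

Let $e$ be a unit vector at which $\sigma=\nabla u(e)$ exists and $\hK(\sigma)\ne0$. Since $u$ is a $P$-function, $\sigma\in P$. Choose $\gamma_0>0$ such that $Q=P+B(0,2\gamma_0)$ lies in $D$ and $\hK$ has no zero in $S=B(\sigma,2\gamma_0)$. For $t=Te$ with $T\ge1$, define the $Q$-function
\[
\psi(s)=\max\Big(u(t)+\ip\sigma{s-t}+2\gamma_0|s-t|,\ \ u(s)+\gamma_0|s-t|\Big).
\]
By differentiability at $e$ and homogeneity, there is $\epsilon_0>0$, independent of $T$, such that the first term is the maximum on $B(t,\epsilon_0T)$. So $\nabla\psi\in S$ almost everywhere on this ball. Lemma \ref{lem:abel}, (i), gives condition (b) along the ray through $e$.

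Given $\epsilon>0$, choose finitely many such vectors $e$ so that every unit vector is within $\epsilon/2$ of one of them. Condition (b) with $\epsilon/2$ on these finitely many rays gives (b) with $\epsilon$ for all large $|t|$.\qedhere
\end{itemize}
\end{proof}

\end{document}
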